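# Approximation algorithms for connected maximum coverage with randomly placed passenger mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected maximum coverage models the search for a mutated driver pathway in an interaction network on $n$ genes. Under a standard complexity assumption it has no constant factor approximation in the worst case. We study instances in which the network, the mutation data and a planted pathway of at most $k$ genes are arbitrary, while the other genes, the passengers, are placed on the network by a uniformly random permutation. We give a polynomial time algorithm whose expected coverage is a constant fraction of the planted coverage when the pathway has radius $n^{O(1/\log\log n)}$, and an $\Omega(1/\log\log n)$ fraction for every radius. If individual passenger mutations are permuted instead of whole genes, the fraction is constant for every radius. For permuted genes, a second algorithm, fixed-parameter tractable in $k$, attains $1-1/e-\epsilon$ of the true optimum with high probability. The constant $1-1/e$ is best possible under randomized Gap-ETH. The results for permuted genes extend to monotone submodular objectives.

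*Keywords:* Approximation algorithms; Connected maximum coverage; Semi-random models; Submodular maximization

## 1. Introduction

In the connected maximum coverage problem, every node of a graph carries a set, and one looks for a connected subgraph on at most $k$ nodes whose sets have the largest union. We show that the known obstacle to approximating this problem largely disappears when the sets outside a planted solution are placed at random.

The problem comes from cancer genomics [2]. The nodes are genes, the edges are protein interactions, and the set of a gene lists the patients in whom it is mutated. A few *driver* genes cause the disease and are believed to lie in a small connected pathway. The remaining mutations are *passengers*. The purpose of the optimization is to find the drivers among the passengers.

Formally, we are given a connected graph $G=(V,E)$ on $n$ nodes, a subset $S_v$ of a patient set $P$ for each $v\in V$, and an integer $k$. A node set $U$ is *feasible* if $|U|\le k$ and $U$ induces a connected subgraph. The objective is to maximize $|\bigcup_{v\in U}S_v|$ over feasible sets.

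Vandin et al. [2] obtained an approximation factor of order $1/r$, where $r$ is the radius of an optimal solution. Hochbaum and Rao [1] improved the constant and treated monotone submodular objectives. Kuo et al. [3] obtained $\Omega(1/\sqrt k)$, and Cervenjak et al. [4] obtained $\Omega(r^{-\epsilon})$ for every fixed $\epsilon>0$. The recent orienteering algorithm of Belgi and Nutov [5] gives $\Omega(1/\log k)$, which the reduction in [4] turns into $\Omega(1/\log r)$. A nearly logarithmic loss is unavoidable, by the conditional hardness result of Halperin and Krauthgamer [6]. Inamdar et al. [7] gave parameterized approximation schemes when the incidence graph of the sets excludes a fixed biclique.

In the hard instances, all the sets are carefully arranged to match the network. The application makes the opposite assumption about passengers. A pathway is tested for significance against data in which the genes have been permuted over the network [2], or in which the mutations have been permuted while their number per gene and per patient is preserved [8]. We therefore fix an arbitrary pathway and permute the rest, in either of these two ways. We call the results the *gene model* and the *mutation model*. In the gene model the sets themselves are not random, and they may overlap in any manner.

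Our main contribution is the *Blind Search Algorithm*. It runs in polynomial time on every network. In the gene model, its expected coverage is a constant fraction of the planted coverage whenever the pathway has radius $n^{O(1/\log\log n)}$. For larger radii we obtain only $\Omega(1/\log\log n)$. In the mutation model the fraction is constant for every radius. These constants are absolute but very small.

Our second contribution is the *Branching Algorithm* for the gene model. It is fixed-parameter tractable in $k$, and with high probability it comes within $1-1/e-\epsilon$ of the true optimum. For such algorithms, then, connectivity causes no loss in the approximation factor.

Permutation models have been used for matroid secretary problems by Soto [9] and for balanced cut by Makarychev et al. [10]. As in [9], we divide the ground set into classes in which random samples are valuable. We then search the network while looking only at the class of each gene, so that the passengers found are still random samples. To our knowledge, no earlier approximation algorithm for connected coverage exploits either model.

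## 2. Preliminaries and notations

We write $[t]=\{1,\dots,t\}$ and assume $2\le k\le n$. One definition covers both models.

**Definition 1.** A *planted instance* consists of $G$, $k$, a set $\mathcal I$ of $\nu$ *items*, each item $g$ having a set $S_g\subseteq P$, and $\nu$ *sites*, each located at a node. A feasible set $D$ and a set $O\subseteq\mathcal I$ of *drivers* are fixed, and the drivers are put on distinct sites in $D$. All these choices are arbitrary. The other items, the *passengers*, are assigned to the remaining sites by a uniformly random bijection. The algorithm sees the outcome, but is not told $D$ or $O$.

In the *gene model* each node has exactly one site. In the *mutation model* each $S_g$ is a single patient and a node may have any number of sites; a node may receive the same patient more than once.

We may assume that the items are numbered independently of their placement, since the algorithm can renumber them at random.

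**Definition 2.** The *radius* $r$ of $D$ is the least positive integer such that some node of $D$ is within distance $r$ in $G$ of all nodes of $D$.

For $A\subseteq\mathcal I$ let $f(A)$ be $|\bigcup_{g\in A}S_g|$, scaled so that $\max_g f(\{g\})=1$. Put $f(B\mid A)=f(A\cup B)-f(A)$. The function $f$ is monotone and submodular, so $f(B\mid A)$ does not increase as $A$ grows. For $U\subseteq V$, let $\pi(U)$ be the set of items placed in $U$. The *value* of $U$ is $f(\pi(U))$, and the *planted coverage* is $f(O)$.

Order the drivers and let $O_{<o}$ be the set of those preceding $o$. Let $a_o$ be $f(o\mid O_{<o})$ rounded down to an integer power of two, with zero left unchanged. For any weights $a$ we write $a(A)$ for their sum over $A$. Then

$$a(O)\ge f(O)/2,\qquad f(A)\ge a(A\cap O)\quad\text{for all }A\subseteq\mathcal I. \tag{1}$$

**Lemma 1.** *A connected set $U$ is the node set of a walk with at most $2|U|$ node occurrences. For every integer $t\ge1$, it is the union of at most $t$ connected sets with at most $\lceil 2|U|/t\rceil$ nodes each.*

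*Proof.* Traverse a spanning tree in depth-first order, and cut the walk into consecutive segments. □

A *guess* is a uniformly random choice from a finite set, independent of all other coins. We analyze guesses through an *ideal run*, in which the decisions governed by the guess are made with knowledge of $D$, $O$ and the coins tossed so far. If the ideal run succeeds with probability $p$, and every successful run is reproduced by one of $K$ possible guesses, then the actual run succeeds with probability at least $p/K$.

## 3. Two known approximation algorithms

The first algorithm we need solves the additive version of the problem.

**Theorem 1** ([11,12]). *Given nonnegative node weights and a positive integer $\lambda$, one can find in polynomial time a connected set of at most $\lambda$ nodes whose weight is at least $1/6$ of the maximum over such sets.*

The second joins greedily chosen nodes to a center, as in [1,2].

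**Lemma 2.** *In the gene model, let $\kappa=\lfloor (k-1)/r\rfloor$. One can find in polynomial time a feasible set of value at least $(1-1/e)f(A)$ for every set $A$ of at most $\kappa$ drivers.*

*Proof.* Try every radius $r<k$ and every center $c$. Among the nodes within distance $r$ of $c$, select $\kappa$ nodes by the greedy algorithm, which has factor $1-1/e$ [13]. Join them to $c$ by shortest paths. This uses at most $1+\kappa r\le k$ nodes. □

## 4. Approximation algorithms for planted instances

The Blind Search Algorithm has two subroutines. The Labeling Algorithm divides the items into classes and sets a quota for each class, without looking at the placement. The Quota Algorithm finds a small connected set that fills a constant fraction of the quotas.

In Sections 4.1 and 4.2 we fix an integer $\ell\ge2$ and a set $W\subseteq O$ whose weights $a_o$ lie among $\ell$ consecutive powers of two. We assume $a(W)\ge72$.

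Let $4\eta_1$ be the largest weight in $W$, and let $\beta$ be the largest power of two not exceeding $a(W)/(144\ell)$. For $i\in[\ell]$ define

$$\eta_i=2^{1-i}\eta_1,\qquad \gamma_i=\max\{\beta,\eta_i\},\qquad W_i=\{o\in W:a_o=4\eta_i\}.$$

Since $4\eta_1\le1$,

$$\beta>\frac{a(W)}{288\ell}\ge\frac1{4\ell},\qquad \sum_i\gamma_i\le \ell\beta+2\eta_1\le\frac{a(W)}{72}. \tag{2}$$

Also $4\eta_1\ge1/\nu$ and $\beta\le\nu$, so all possible values of $\eta_1$ and $\beta$ can be tried.

### 4.1. Labeling algorithm

The algorithm builds disjoint classes $C_1,\dots,C_T$ of items. It also maintains $\Lambda=4\ell\nu$ item sets $X_1,\dots,X_\Lambda$, which represent samples from the classes built so far. In terms of their current contents, define

$$\bar f=\frac1\Lambda\sum_\omega f(X_\omega),\qquad h(A)=\frac1\Lambda\sum_\omega f(A\mid X_\omega).$$

The function $h$ is monotone and submodular, and $h(\emptyset)=0$.

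**Algorithm 1** Labeling algorithm.

*Input:* the items, $\ell$, $\eta_1$ and $\beta$.

1. Set all $X_\omega\leftarrow\emptyset$. Guess $T\in[18\ell]$ and pairs $(i_s,q_s)\in[\ell]\times[9\ell]$ for $s\in[T]$.
2. For $s=1,\dots,T$:
   - (a) Set $u_s\leftarrow\eta_{i_s}$, $\beta_s\leftarrow\gamma_{i_s}$ and $m_s\leftarrow\beta_s/u_s$.
   - (b) Form disjoint *batches* of unclassified items as follows. Start with $B=\emptyset$, and repeatedly add an unused item $g$ with $h(g\mid B)\ge u_s$. When $h(B)\ge\beta_s$, declare $B$ a batch and start a new one. When no item can be added, discard the unfinished $B$ and go on to (c).
   - (c) Keep each batch independently with probability $1/q_s$, and abort if none is kept. Let $C_s$ be the union of the kept batches $B_0,\dots,B_{J-1}$.
   - (d) Choose a shift $\sigma$ maximizing $\sum_\omega f(B_{(\omega+\sigma)\bmod J}\mid X_\omega)$. For $\omega=1,2,\dots$, add $B_{(\omega+\sigma)\bmod J}$ to $X_\omega$, until $\bar f$ has grown by at least $\beta_s$.
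3. Set $z\leftarrow\sum_s\beta_s$, and abort if $z>18\ell\beta$.

*Output:* the classes, their parameters, and the sets $X_\omega$.

The integer $m_s$ is the *quota* of class $s$. Each batch has at most $m_s$ items, so $|C_s|\le Jm_s$.

In Step 2(d), a uniformly random shift applied to all $\omega$ would increase $\bar f$ by $\frac1J\sum_jh(B_j)\ge\beta_s$ in expectation. Hence the target is reached. One addition increases $\bar f$ by at most $\nu/\Lambda\le\beta$, so the total increase lies in $[\beta_s,2\beta_s]$.

Think of the items of a batch as being inserted one at a time. Let $w_\omega(g)$ be the increase of $f(X_\omega)$ when $g$ is inserted, and let it be zero for $g\notin X_\omega$. By submodularity, $f(A)\ge w_\omega(A)$ for every $A$. For uniformly random $\omega$ and $g\in C_s$, since $J\le\Lambda$,

$$\mathbb E\,w_\omega(C_s)\ge\beta_s,\qquad \Pr[g\in X_\omega]\le\frac2J\le\frac{2m_s}{|C_s|}. \tag{3}$$

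Put $d=\mathbb E\,w_\omega(O)$. The next lemma shows that random passengers within the quotas are valuable, unless $d$ is large. Its second half is a form of the correlation gap argument; see [14].

**Lemma 3.** *Fix an output of Algorithm 1 and integers $0\le n_s\le\min\{m_s,|C_s\setminus O|\}$. Let $Y$ be the union of independent, uniformly random $n_s$-subsets of the sets $C_s\setminus O$. Then*

$$\mathbb E f(Y)\ge\frac14\Big(\sum_su_sn_s-d\Big).$$

*Proof.* Independently of $Y$, form a set $X$ as follows. Choose $\omega$ uniformly, and for each $s$ include the set $(X_\omega\cap C_s)\setminus O$ with probability $n_s/(2m_s)$. By (3), $\Pr[g\in X]\le\Pr[g\in Y]$ for all $g$, and

$$\mathbb Ef(X)\ge\sum_s\frac{n_s}{2m_s}\,\mathbb E\,w_\omega(C_s\setminus O)\ge\frac12\Big(\sum_su_sn_s-d\Big).$$

It remains to show that $\mathbb Ef(X)\le2\,\mathbb Ef(Y)$. Submodularity and independence give

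$$\mathbb Ef(X)\le\mathbb Ef(Y)+\sum_g\Pr[g\in Y]\;\mathbb Ef(g\mid Y).$$

Consider $g$ with $\Pr[g\in Y]>0$. Delete $g$ from $Y$ if it is present, and otherwise delete a random item of the same class. The resulting subset of $Y$ is distributed as $Y\setminus\{g\}$ conditioned on $g\in Y$. Thus $\mathbb Ef(g\mid Y)\le\mathbb E[f(g\mid Y\setminus\{g\})\mid g\in Y]$. The last sum is therefore at most $\mathbb E\sum_{g\in Y}f(g\mid Y\setminus\{g\})\le\mathbb Ef(Y)$. □

Define the *score* of an item set $A$ as

$$\Phi(A)=\sum_su_s\min\{m_s,|A\cap C_s|\}\le z.$$

We show next that the drivers fill much of the quotas, and still do so after any set of small value is removed.

**Lemma 4.** *With probability at least $\ell^{-O(\ell)}$, Algorithm 1 does not abort, $z\ge a(W)/200$, and*

$$\Phi(O\setminus A)+f(A)\ge z\quad\text{for every }A\subseteq\mathcal I. \tag{4}$$

*Proof.* Call $o\in W$ *alive* if $h(o\mid O_{<o})\ge a_o/2$, and *dead* otherwise. A dead driver stays dead, because the sets $X_\omega$ only grow. Every set $A$ of alive drivers satisfies $h(A)\ge a(A)/2$.

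The differences $f(o\mid O_{<o})-h(o\mid O_{<o})$ are nonnegative and sum to $f(O)-h(O)\le\bar f$. For a dead driver the difference exceeds $a_o/2$. Hence the dead drivers have total weight at most $2\bar f$.

The ideal run has phases $i=1,\dots,\ell$. Phase $i$ creates classes with $i_s=i$ for as long as the alive unclassified drivers of $W_i$ have weight at least $36\gamma_i$.

Consider one such class. Let $B$ be the unfinished set in Step 2(b), and let $A$ consist of the alive unclassified drivers of $W_i$ that belong to no batch. Then

$$a(A)/2\le h(A)\le h(B)+\sum_{o\in A}h(o\mid B)\le\beta_s+a(A)/4.$$

So $a(A)\le4\beta_s$. Let $W_{\ge i}=W_i\cup\dots\cup W_\ell$. The drivers of $W_{\ge i}$ in the batches therefore have total weight $b\ge32\beta_s$. A single batch contributes at most $4u_sm_s=4\beta_s$ to $b$.

The ideal run takes $q_s=\lfloor b/(32\beta_s)\rfloor$, which lies in $[9\ell]$ by (2). Let $Q_s=C_s\cap W_{\ge i}$. The random variable $a(Q_s)$ has mean $\mu=b/q_s\in[32\beta_s,64\beta_s]$ and variance at most $4\beta_s\mu$. By Chebyshev's inequality, with probability at least $1/2$,

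$$16\beta_s\le a(Q_s)\le96\beta_s. \tag{5}$$

The ideal run succeeds if (5) holds for every class. The sets $Q_s$ are disjoint. So as long as (5) holds, $\sum_s\beta_s\le a(W)/16<18\ell\beta$, and there are fewer than $18\ell$ classes. The ideal run thus succeeds with probability at least $2^{-18\ell}$, and there are $\ell^{O(\ell)}$ possible guesses.

Consider a successful run. At the end of phase $i$, each driver of $W_i$ belongs to some $Q_s$, or is dead, or is alive and unclassified. Those of the last kind have weight less than $36\gamma_i$. Since finally $\bar f\le2z$, inequalities (2) and (5) give

$$a(W)\le96z+4z+36\sum_i\gamma_i\le100z+a(W)/2.$$

Hence $z\ge a(W)/200$.

To prove (4), fix $A$ and a class $s$. If $|Q_s\setminus A|\ge m_s$, the class contributes $\beta_s$ to $\Phi(O\setminus A)$. Otherwise $a(Q_s\cap A)\ge16\beta_s-4u_sm_s\ge\beta_s$. Sum over the classes and apply (1). □

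**Complexity:** Evaluating $h$ takes $O(\Lambda)$ evaluations of $f$. One run is therefore polynomial in $\ell$ and the input size.

### 4.2. Quota algorithm

A site has *label* $s$ if its item belongs to $C_s$, and label $0$ if its item is unclassified. The score of a set of sites is the score of their items. It depends only on their labels.

Let $M=z/\beta$. This is an integer with $T\le M\le18\ell$. The algorithm creates a pool of small connected pieces that claim disjoint sets of sites, and then links some of the pieces by a walk. The disjointness prevents a site from being counted twice.

**Algorithm 2** Quota algorithm.

*Input:* $G$, $k$, the labels and class parameters, and a set of *free* sites.

1. Set $\rho\leftarrow2M$ and $\lambda\leftarrow\lceil2k/M\rceil$. Guess $\tau_1,\dots,\tau_T\in[\rho]$.
2. For rounds $t=1,\dots,\rho$:
   - (a) Give weight $u_s$ to each free site of label $s\ge1$, provided that $t\le\tau_s$ and no piece kept so far has claimed it. Other sites have weight zero. The weight of a node is the total weight of its sites.
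   - (b) While Theorem 1 returns a set of weight at least $\beta/24$, call that set a *piece*. Let it *claim* an inclusion-minimal set of its sites of weight at least $\beta/24$, and reset their weights to zero.
   - (c) Keep each piece of this round independently with probability $1/(16\rho)$.
3. The *load* of a piece on class $s$ is $u_s$ times the number of its claimed sites of label $s$. Round all loads down to multiples of $\beta/(48M)$.
4. Consider all walks with at most $2k$ node occurrences, and all selections of kept pieces that meet the walk, at most one from each round. Find a walk and a selection maximizing $\sum_s\min\{\beta_s,L_s\}$, where $L_s$ is the total rounded load on class $s$.

*Output:* the union of the walk and the selected pieces.

**Lemma 5.** *The output is connected and has at most $6k$ nodes. If the free sites in $D$ have score at least $z/2$, then with probability at least $\ell^{-O(\ell)}$ the free sites in the output have score at least $z/64$.*

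*Proof.* Each selected piece meets the walk. So the output is connected and has at most $2k+\rho(\lambda-1)\le6k$ nodes.

Fix a set $Y$ of free sites in $D$ that has at most $m_s$ sites of each label $s\ge1$, none of label $0$, and score at least $z/2$. Its initial weight lies in $[z/2,z]$.

In each round, the ideal run *chooses* one piece that meets $D$, before Step 2(c). It gives class $s$ weight zero once the chosen pieces have total unrounded load at least $\beta_s$ on it. This rule corresponds to some value of $\tau_s$. The run ends when the total load of the chosen pieces reaches $z/16$; later rounds only add options in Step 4. Each choice adds at least $\beta/24$, so at most $\lceil3M/2\rceil\le\rho$ rounds are needed.

Call a round successful if the chosen piece is kept, and the other pieces kept in that round claim sites of $Y$ of total weight at most $z/(8\rho)$. This weight has expectation at most $z/(16\rho)$. By Markov's inequality and independence, a round succeeds with probability at least $1/(32\rho)$.

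We verify that a piece can be chosen whenever the earlier rounds succeeded and the run has not ended. The set $Y$ has then lost weight in three ways:

- at most $z/16$ in classes whose weight was set to zero;
- at most $z/16$ to chosen pieces;
- at most $z/8$ to other kept pieces.

So weight at least $z/4=M\beta/4$ remains in $D$. By Lemma 1, some connected subset of $D$ with at most $\lambda$ nodes has weight at least $\beta/4$. When Step 2(b) ends, every such set has weight below $6\cdot\beta/24=\beta/4$. Hence some piece of this round claims a site in $D$.

All rounds succeed with probability at least $(32\rho)^{-\rho}$, and there are $\rho^T$ guesses. This gives the stated probability.

By minimality, a piece claims at most $m_s$ sites of label $s$. The chosen pieces therefore have total load less than $2\beta_s$ on class $s$. Rounding costs each piece at most $T\beta/(48M)\le\beta/48$, which is at most half its total load. For the chosen pieces, then,

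$$\sum_s\min\{\beta_s,L_s\}\ge\frac12\sum_sL_s\ge\frac z{64}.$$

They all meet the walk through $D$ given by Lemma 1, so Step 4 attains at least $z/64$. Kept pieces claim disjoint sets of free sites, so the free sites in the output have at least this score. □

**Complexity:** Step 4 is a shortest path computation. A state consists of a node, the set of rounds already used, and the rounded loads capped at the values $\beta_s$. Traversing an edge costs one. Selecting a piece from an unused round that contains the current node costs zero. There are at most $n2^\rho(48M^2+1)^T$ states, so the running time is $\ell^{O(\ell)}$ times a polynomial in the input size. By repetition, within the same bound, we make the failure probability at most $1/(2(64n+1))$.

### 4.3. Blind search algorithm

One difficulty remains. The quotas might be filled by drivers that duplicate one another, and Lemma 3 does not apply to drivers. We therefore rerun Algorithm 2 while excluding various node sets $H$, each of which can be connected cheaply. Eventually either $H$ is itself valuable, or much of the score found lies outside $D$. The perceptron updates and spanning tree prices used to choose $H$ are adapted from Belgi and Nutov [5, Section 2.2].

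**Algorithm 3** Blind search algorithm.

*Input:* a planted instance and an integer $\ell\ge2$.

For each possible $(\eta_1,\beta)$, perform $\ell^{O(\ell)}$ independent trials of Steps 1–3.

1. Run Algorithm 1 and label the sites. End the trial if it aborts.
2. For each $\omega$, record the set returned by Theorem 1 for $\lambda=k$ and node weights $w_\omega(\pi(\{v\}))$.
3. For each $c\in V$, set $y\leftarrow0\in\mathbb R^V$ and perform up to $64n+1$ iterations:
   - (a) Let $H=\{c\}\cup\{v:y_v>0\}$. Compute a minimum spanning tree of $H$ in the distance metric of $G$, rooted at $c$. Let $p_v$ be the length of the parent edge of $v$, with $p_v=0$ at $c$ and outside $H$.
   - (b) If $p(V)>16k$, add $\Delta=-p/p(V)$ to $y$ and start the next iteration.
   - (c) Record $H$ together with shortest paths realizing the tree. Run Algorithm 2 with the sites outside $H$ free, and record its output.
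   - (d) If the free sites in that output have score below $z/64$, stop iterating for this $c$.
   - (e) Select a subset $A$ of these free sites that has the same score, at most $m_s$ sites of each label $s\ge1$, and none of label $0$. Let $\Delta_v$ be the fraction of the score of $A$ located at $v$. Add $\Delta$ to $y$.

Each recorded set has at most $17k$ nodes. Split it into at most 34 feasible sets by Lemma 1.

*Output:* the most valuable among these sets and the single nodes.

**Lemma 6.** *If $c\in D$, then some iteration either stops in Step 3(d) or has $\Delta(D)\le1/2$ in Step 3(e).*

*Proof.* We first show that $p(D)\le2k$. Delete the parent edges of the nodes in $(H\cap D)\setminus\{c\}$. Each remaining component contains exactly one node of $H\cap D$. Shortcutting the walk of Lemma 1 reconnects the components at cost at most $2k$. The claim follows because the tree is minimum.

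Suppose the lemma fails, and let $\zeta=\mathbf 1_D-\frac14\mathbf 1_V$. An update in Step 3(b) has $\zeta\cdot\Delta\ge\frac14-\frac18=\frac18$. An update in Step 3(e) has $\zeta\cdot\Delta>\frac14$.

Coordinates are decreased only where $y$ is positive, and increased only where it is nonpositive. Hence $y\cdot\Delta\le0$. Also $\|\Delta\|_2\le\|\Delta\|_1=1$. After $t$ iterations we therefore have $\|y\|_2^2\le t$, and

$$t/8\le\zeta\cdot y\le\sqrt{nt}.$$

This is false for $t=64n+1$. □

**Theorem 2.** *In any planted instance, let $W$ be a set of drivers whose weights lie among $\ell$ consecutive powers of two. Algorithm 3 runs in $\ell^{O(\ell)}$ times polynomial time and returns a feasible set of expected value $\Omega(a(W))$. The expectation is over the placement and the coins, and the constant is absolute.*

*Proof.* If $a(W)<72$, the best single node suffices. Otherwise, with enough trials, with probability at least $1/2$ some trial for the correct $(\eta_1,\beta)$ satisfies Lemma 4. This event is independent of the placement. Fix the first such trial and its classes.

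Suppose $d>z/256$. Then $w_\omega(\pi(D))>z/256$ for some $\omega$, and Step 2 records a set of value at least $z/1536$.

Suppose instead that $d\le z/256$, and fix $c\in D$. Condition on the labels of this trial and on the coins used in Step 3. These determine every iteration for $c$, because Step 3 does not otherwise inspect the items. Under this conditioning, the passengers of each class are uniformly permuted over the non-driver sites with that label, independently across classes.

With probability at least $1/2$, no call to Algorithm 2 for this $c$ fails when the hypothesis of Lemma 5 holds. This event is determined by the conditioning. Assume it, and take the iteration given by Lemma 6.

If that iteration stops in Step 3(d), then $\Phi(\pi(D\setminus H))<z/2$. Since $O\setminus\pi(H)\subseteq\pi(D\setminus H)$, inequality (4) gives $f(\pi(H))>z/2$.

Otherwise, let $n_s$ be the number of sites of $A$ that have label $s$ and lie outside $D$. Then $n_s\le m_s$ and $\sum_su_sn_s\ge z/128$. The items on these sites have exactly the distribution in Lemma 3. The recorded output thus has expected value at least $\frac14(z/128-z/256)=z/1024$.

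In each case, splitting loses a factor of at most 34, by subadditivity of $f$. Finally, $z\ge a(W)/200$. □

**Theorem 3.**

*(a) In the gene model, for every $\ell\ge2$, one can find in $\ell^{O(\ell)}$ times polynomial time a feasible set of expected value*

$$\Omega\!\left(\min\Big\{1,\frac{\ell}{\log 2r}\Big\}\right)f(O).$$

*In particular, in polynomial time the factor is $\Omega(1)$ when $r\le n^{O(1/\log\log n)}$, and $\Omega(1/\log\log n)$ for every $r$.*

*(b) In the mutation model, one can find in polynomial time a feasible set of expected value $\Omega(f(O))$.*

*Proof.* (a) Return the better of the outputs of Lemma 2 and Algorithm 3. Let $\alpha=a(O)\ge f(O)/2$. If the $\kappa$ heaviest drivers have weight at least $\alpha/2$, then Lemma 2 and (1) suffice.

Otherwise the remaining drivers have total weight above $\alpha/2$. Each has weight at most $\alpha/(2\kappa)\le\alpha r/k$, because $k\le(\kappa+1)r\le2\kappa r$. There are at most $k$ drivers, so those lighter than $\alpha/(4k)$ have total weight at most $\alpha/4$.

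Thus drivers with weights in $[\alpha/(4k),\alpha r/k]$ have total weight at least $\alpha/4$. This interval contains at most $\log_2r+3$ powers of two. Some $\ell$ consecutive powers therefore define a set $W$ with

$$a(W)\ge\frac{\alpha}{4\lceil(\log_2r+3)/\ell\rceil}.$$

Apply Theorem 2. For polynomial time, take $\ell=\Theta(\log n/\log\log n)$.

(b) Every $a_o$ is 0 or 1. Apply Theorem 2 with $\ell=2$ and $W=\{o:a_o=1\}$. □

### 4.4. The optimal factor for small $k$ – the branching algorithm

We now work in the gene model and refer to items as genes. The comparison is with the true optimum $z^*\ge1$ of the permuted instance.

The idea is to look for many disjoint solutions with prescribed classes. If there are many, one of them is a typical sample. If there are few, they contain a gene of the optimum, and we branch on that gene.

Fix $0<\epsilon<1$, and let $Q=\lceil1/\epsilon\rceil$. Let $V^*$ be an optimal set with exactly $k$ nodes. We try a family of $2^{O(k)}\log n$ colorings of the genes with $k$ colors, in which every $k$-set receives distinct colors under some coloring [15]. Under a suitable coloring, $V^*$ has one gene $o_j$ of each color $j$.

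Let $I$ be a set of genes of distinct colors, and let $J$ be the set of missing colors. A *table* $\theta$ assigns a multiple $\theta_{j,t}\in[0,1]$ of $\epsilon/k$ to each pair $(j,t)\in J\times[Q]$. It determines gene sets $A_{j,t}$ through a discrete form of the continuous greedy algorithm [14].

The sets are defined one at a time, in increasing order of $t$. At any moment, let $R$ be the following random set. Each color $j\in J$ independently draws $t_j$ uniformly from $[Q]$. It contributes a uniformly random gene of $A_{j,t_j}$ if that set has been defined, and contributes nothing otherwise. Let $R_{-j}$ be $R$ without the contribution of color $j$. The next set is

$$A_{j,t}=\{g\text{ of color }j:\ w_{j,t}(g)\ge\theta_{j,t}\},\qquad w_{j,t}(g)=\mathbb Ef(g\mid I\cup R_{-j}).$$

A table that produces an empty set is discarded. The expectations can be computed exactly, since the probability that $R_{-j}$ misses a patient is a product over the colors.

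Given indices $(t_j)_{j\in J}$, a *completion* is a connected set consisting of the nodes that hold $I$ and, for each $j\in J$, one node that holds a gene of $A_{j,t_j}$. A completion avoiding prescribed nodes can be found, if one exists, in $3^k$ times polynomial time. This is the usual dynamic program over a root and a set of colors [15]. It uses only the positions of $I$ and the knowledge of which nodes hold genes of each $A_{j,t_j}$.

Let $\Xi=n^{O(k)}(k/\epsilon)^{O(k/\epsilon)}$ bound the number of tuples consisting of a coloring, a set $I$, a table and indices. Put

$$K'=\lceil(2k/\epsilon)\ln(n\Xi)\rceil,\qquad K=\lceil2k^2(k+K')/\epsilon\rceil.$$

**Algorithm 4** Branching algorithm.

For each coloring call Search$(\emptyset)$, and output the best recorded set. The procedure Search$(I)$ is:

1. If $|I|=k$, record the nodes holding $I$ if they are connected, and return.
2. For each table and each $(t_j)\in[Q]^J$:
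   - (a) Greedily find and record completions that are pairwise disjoint outside the nodes holding $I$. Stop when $K$ have been found or no further one exists.
   - (b) If fewer than $K$ were found, call Search$(I\cup\{g\})$ for every gene $g\notin I$ on them.

**Lemma 7.** *With probability at least $1-1/n$, the following holds for every tuple. If Step 2(a) finds $K$ completions, then one has value at least $\Gamma-\epsilon$. Here $\Gamma$ is the expected value of $I$ together with independent uniform genes from the sets $A_{j,t_j}$.*

*Proof.* Fix a tuple. Its sets $A_{j,t_j}$ are disjoint and do not depend on the placement. Condition on the positions of $I$ and on the node set occupied by each $A_{j,t_j}$. This determines the completions, and leaves the passengers uniformly permuted within each of these sets.

If $K$ completions are found, each $A_{j,t_j}$ has at least $K$ genes. At most $k$ completions contain a driver outside $I$. Reveal the genes of $K'$ other completions, one completion at a time.

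Given the earlier ones, the new genes of the next completion are independent. Each is uniform on its set with at most $k+K'$ genes removed. Their joint distribution is thus within total variation distance $k(k+K')/K\le\epsilon/(2k)$ of the distribution defining $\Gamma$.

A random variable in $[0,k]$ with mean $\Gamma$ is at least $\Gamma-\epsilon$ with probability at least $\epsilon/k$. Each completion therefore succeeds with conditional probability at least $\epsilon/(2k)$. All $K'$ fail with probability at most $1/(n\Xi)$. Take a union bound over the tuples. □

**Theorem 4.** *In the gene model, with probability at least $1-1/n$, Algorithm 4 returns a feasible set of value at least $(1-1/e-3\epsilon)z^*$.*

*Proof.* Assume the event of Lemma 7 and take a suitable coloring. Consider a call with $I\subsetneq\pi(V^*)$. Choose the table entry by entry so that

$$\theta_{j,t}\le w_{j,t}(o_j)<\theta_{j,t}+\epsilon/k.$$

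Then $o_j\in A_{j,t}$ for every $t$, so $V^*$ is a completion for all indices.

Let $R^t$ be $R$ after all sets with second index at most $t$ have been defined, and let $F_t=\mathbb Ef(I\cup R^t)$. Defining $A_{j,t}$ raises $\mathbb Ef(I\cup R)$ by at least $\theta_{j,t}/Q$. By submodularity, $w_{j,t}(o_j)\ge\mathbb Ef(o_j\mid I\cup R^t)$, and the right sides sum over $j$ to at least $z^*-F_t$. Hence

$$F_t-F_{t-1}\ge(z^*-\epsilon-F_t)/Q.$$

Since $(1+1/Q)^{-Q}\le(1+\epsilon)/e$ and $z^*\ge1$, it follows that

$$F_Q\ge z^*-\epsilon-(1+1/Q)^{-Q}z^*\ge(1-1/e-2\epsilon)z^*.$$

The number $F_Q$ is the average of $\Gamma$ over all indices, so some indices have $\Gamma\ge F_Q$. If $K$ completions are found for them, Lemma 7 gives the result.

Otherwise the family found is maximal, so it contains a gene of $\pi(V^*)\setminus I$. The algorithm then makes a call with a larger subset of $\pi(V^*)$. Repeating the argument, we either obtain the stated bound or record $V^*$ itself. □

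**Complexity:** The recursion has depth at most $k$, and each call makes at most $(k/\epsilon)^{O(k/\epsilon)}\log n$ further calls. Since $(\ln n)^k\le k!\,n$, the total time is $(k/\epsilon)^{O(k^2/\epsilon)}$ times a polynomial in the input size.

## 5. The approximation bounds and a comparison with worst-case results

The bounds are summarized below. The last row follows from Theorem 4 by rescaling $\epsilon$.

| Instances | Time | Factor | Compared with |
|---|---|---|---|
| Arbitrary [1] | polynomial | $\Omega(1/r)$ | optimum |
| Arbitrary [4,5] | polynomial | $\Omega(1/\log 2r)$ | optimum |
| Gene model, $r\le n^{O(1/\log\log n)}$ | polynomial | $\Omega(1)$, in expectation | planted coverage |
| Gene model | polynomial | $\Omega(1/\log\log n)$, in expectation | planted coverage |
| Mutation model | polynomial | $\Omega(1)$, in expectation | planted coverage |
| Gene model | fixed-parameter in $k$ | $1-1/e-\epsilon$, with high probability | optimum |

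The random placement is essential to Theorem 3. If passengers could be placed arbitrarily, any optimal solution could be declared the planted one. For every fixed $\epsilon>0$, group Steiner tree on inputs of size $N$ has no $\log^{2-\epsilon}N$-approximation unless NP has quasi-polynomial Las Vegas algorithms [6]. Rounding and subdividing the edges, and then covering the groups greedily, turns a factor $\alpha$ for connected coverage into a ratio $O(\alpha^{-1}\log N)$ for that problem. So under the same assumption, the worst-case factor cannot be $1/\log^{1-\epsilon}N$.

The constant $1-1/e$ in Theorem 4 is optimal. On a complete graph the placement is irrelevant, so the gene model contains every instance of maximum coverage. Under randomized Gap-ETH, no algorithm approximates that problem within $1-1/e+\epsilon$ in time $g(k)N^{o(k)}$, for any function $g$ and fixed $\epsilon>0$ [16].

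Theorem 3 also bears on the discovery of drivers. Let $\alpha$ be its factor, and let $z_0$ be the expected maximum coverage by the passengers of a feasible set. By subadditivity, the *drivers* in the output have expected coverage at least $\alpha f(O)-z_0$. If $f(O)\ge2z_0/\alpha$, the drivers found thus account, in expectation, for an $\alpha/2$ fraction of the planted coverage.

Two questions remain open. One is whether the gene model admits a constant factor in polynomial time for every radius. The other is whether the bounds of Theorem 3 hold against the true optimum.

## 6. Generalization to monotone submodular set functions

In the gene model, replace coverage by any monotone submodular function $f$ on the genes with $f(\emptyset)=0$. The function is given by a value oracle and is fixed before the passengers are placed.

**Theorem 5.** *Theorem 3(a) holds for every such function. Theorem 4 also holds, with factor $1-1/e-5\epsilon$, probability at least $1-2/n$, and the same running time bound.*

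*Proof.* The proof of Theorem 3(a) uses only monotonicity, submodularity and evaluations of $f$.

In Section 4.4, coverage is used only to compute the expectations $w_{j,t}(g)$ of variables in $[0,1]$. Estimate these by sampling instead. For the analysis, regard the samples as drawn in advance for each coloring, set $I$ and initial segment of a table, independently of the placement. By Hoeffding's inequality, $\mathrm{poly}(k/\epsilon,\log n)$ samples per estimate make all estimates accurate to within $\epsilon/k$, with probability at least $1-1/n$.

Define the sets $A_{j,t}$, and the table in the proof of Theorem 4, from the estimates. Then $o_j\in A_{j,t}$, and every $g\in A_{j,t}$ has $w_{j,t}(g)\ge w_{j,t}(o_j)-3\epsilon/k$. The recurrence for $F_t$ holds with $3\epsilon$ in place of $\epsilon$. Lemma 7 is unchanged, and the stated factor follows. □
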